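\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ME}{{\rm ME}}
\newcommand{\supp}{{\rm supp}}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The minimax rate of sparse indirect regression\\ at a fixed sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multivariate response linear regression when each predictor depends on at most $s$ of the $q$ responses in the inverse regression. We ask how well the forward coefficient matrix can be estimated if the sample size $n$ is fixed, possibly far below $q$, while the number $p$ of informative predictors grows. Under joint Normality with known inverse regression error variances, uniformly consistent estimation is possible if and only if $n>s$, however large $q$ is. The minimax rate for model error is then exactly $p^{-1/k}$. Here $k$ is the least degree of a rational formula that recovers an $s$-sparse vector with one known support location from $n$ generic noiseless measurements. For example, the rate is $p^{-1}$ if $s=1$ or $n\geq q$, and it is $p^{-1/s}$ if $n<q\leq(n/s)^2$. The rate is attained by a closed form indirect estimator that does not estimate the inverse regression's coefficient matrix.
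\end{abstract}

\section{Introduction}\label{sec:intro}
In some regressions with a multivariate response, new predictors are much easier to obtain than new subjects. Let $(X',Y')'$ be multivariate Normal with mean zero, where $X\in\R^p$ is the predictor and $Y\in\R^q$ is the response. The forward and inverse regressions are
\begin{equation}\label{model}
(Y|X=x)\sim N_q(\beta_*'x,\Sigma_{*E}),\qquad (X|Y=y)\sim N_p(\eta_*'y,\Delta_*).
\end{equation}
Let $\Sigma_{*XX}$ and $\Sigma_{*YY}$ be the marginal covariance matrices. \citet{mr16} used the identities
\begin{equation}\label{mr}
\beta_*=\Delta_*^{-1}\eta_*'\Sigma_{*E},\qquad
\Sigma_{*E}^{-1}=\Sigma_{*YY}^{-1}+\eta_*\Delta_*^{-1}\eta_*'
\end{equation}
to estimate a dense $\beta_*$ through a sparse $\eta_*$. They estimated $\eta_*$ with $p$ lasso regressions, one for each predictor on the $q$ responses, and substituted the result into \eqref{mr}. Their convergence bound needs consistent estimators of $\eta_*$, $\Delta_*^{-1}$ and $\Sigma_{*YY}^{-1}$, and it is governed by the least accurate of the three.

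We ask whether the sparse inverse regression model itself has this limitation. Suppose that the sample size $n$ is fixed. Then neither $\Sigma_{*YY}$ nor any column of $\eta_*$ can be estimated consistently. If $n<q$, the observed responses do not even span $\R^q$, and the $p$ sparse regressions all have the same underdetermined design. Can $\beta_*$ still be learned by adding predictors, and how fast?

We show that it can be learned exactly when $n$ exceeds the column sparsity $s$ of $\eta_*$, and we determine the minimax rate for every $(n,q,s)$. No distribution is assumed for the entries of $\eta_*$, and its nonzero entries may be arbitrarily small. The rate is always $p^{-1/k}$ for an integer $k$. For instance, three observations suffice for any number $q\geq3$ of responses when $s=2$, and the rate is then $p^{-1/(q-2)}$. When $n$ is large relative to $s$, the rate jumps from $p^{-1}$ to $p^{-1/s}$ as $q$ passes from $n$ to $n+1$.

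\section{A new indirect estimator of $\beta_*$}
\subsection{Model}
We observe $n$ independent copies of $(X,Y)$, stored as the rows of $\X\in\R^{n\times p}$ and $\Y\in\R^{n\times q}$. Let $\X_j$ and $a_j$ be the $j$th columns of $\X$ and $\eta_*$. Fix $n\geq1$, $1\leq s<q$ and $K>1$. Let $V$ be the set of vectors in $\R^q$ with at most $s$ nonzero entries. The parameter space $\Theta_p$ consists of the $(\eta_*,\Delta_*,\Sigma_{*YY})$ such that
\begin{enumerate}
\item $a_j\in V$ and $\|a_j\|\leq K$ for all $j$;
\item the minimum eigenvalue of $\eta_*\eta_*'$ is at least $p/(Kq)$;
\item $\Delta_*$ is positive definite, has unit diagonal, and has eigenvalues at most $K$;
\item the eigenvalues of $\Sigma_{*YY}$ are in $[1/K,K]$.
\end{enumerate}
The second condition says that the regression is abundant for every linear combination of the responses. The third treats the error variances as known and the error correlations as unknown. The loss is the model error
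\[
\ME(\hat\beta)=\|\Sigma_{*XX}^{1/2}(\hat\beta-\beta_*)\|_F^2.
\]

\subsection{Rational decoders}
We write $L$ for a possible value of $\Y$, $L_l$ for its $l$th column, and $L_T$ for its columns in $T\subset\{1,\ldots,q\}$. Let $\R^T$ be the subspace of vectors supported on $T$, and let $e_l$ be the $l$th standard basis vector. Let $V_m\subset V$ be the set of vectors with at most $s-1$ nonzero entries outside position $m$. A form is a homogeneous polynomial.

A \emph{decoder of degree $d$} for $L$ consists of a nonzero form $f$ of degree $d-1$ on $\R^n$ and a vector $h$ of $q$ forms of degree $d$ such that
\begin{equation}\label{decoder}
f(La)\,a=h(La)\quad\text{for all }a\in V_1.
\end{equation}
Thus $a=h(La)/f(La)$ wherever the denominator is nonzero. Define
\[
k=k(n,q,s)=\min\{d\geq1:\text{almost every $L$ has a decoder of degree }d\}.
\]
Since \eqref{decoder} is linear in the coefficients of $f$ and $h$, finding $k$ is a rank computation. Section \ref{sec:examples} gives explicit values.

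We call a polynomial in $(L,z)\in\R^{n\times q}\times\R^n$ \emph{balanced} if it is homogeneous in each column of $L$ separately.

\begin{prop}\label{prop.decoder}
For each $d$, either almost every $L$ or almost no $L$ has a decoder of degree $d$. If $n>s$, then $k$ is finite, and for each $m$ there are a nonzero balanced polynomial $F_m(L,z)$, homogeneous of degree $k-1$ in $z$, and a vector of polynomials $H_m(L,z)$ such that $F_m(L,La)\,a=H_m(L,La)$ for all $L$ and all $a\in V_m$.
\end{prop}
All proofs are in Appendix \ref{app}. We fix one choice of $F_m$ and $H_m$.

\subsection{Estimator definition}
Suppose that $n>s$. For a polynomial $g$ in $z$, whose coefficients may depend on $L$, put $g^\circ(a)=g(La)$. For a function $\phi$ on $\R^q$, put $\pi(\phi)=p^{-1}\sum_j\phi(a_j)$. Let $\tilde g$ be obtained from $g$ by replacing each power $z_i^d$ with the monic Hermite polynomial of degree $d$ in $z_i$, so that $E\tilde g(Z)=g(\mu)$ for $Z\sim N_n(\mu,I_n)$. With $L=\Y$, define
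\[
\hat\pi(g)=p^{-1}\sum_{j=1}^p\tilde g(\X_j),\qquad
b(g)=p^{-1}\{\tilde g(\X_1),\ldots,\tilde g(\X_p)\}'.
\]
Given $\Y$, the mean of $\hat\pi(g)$ is $\pi(g^\circ)$ and the mean of $\eta_*b(g)$ is $\pi(ag^\circ)$. So $b(f)'X$ should predict the $l$th response well if $\pi(af^\circ)$ is near $e_l$ and the coefficients of $f$ are not too large. The difficulty is that $\pi(af^\circ)$ cannot be estimated in this way for a general $f$. We use two families of polynomials for which it can be estimated, exactly or approximately.

The first family comes from the decoders. For $|T|=s$, let $\lambda_T(L,z)$ be the determinant of the first $s+1$ rows of $(L_T,z)$. Then $\lambda_T^\circ$ is a linear combination of $\{a_l:l\notin T\}$, where $a_l$ now denotes a coordinate of the variable $a$. Each coefficient of this combination is nonzero for almost every $L$. Put
\[
\Lambda_m=\prod_{|T|=s,\ m\notin T}\lambda_T.
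\]
Since $\Lambda_m^\circ$ vanishes on $\{a\in V:a_m=0\}$, we have $a\,(\Lambda_mF_m)^\circ=(\Lambda_mH_m)^\circ$ on all of $V$.

The second family comes from differentiating with respect to $L$. Fix an integer $D$ and put $D_d=3^{k-1-d}D$. Let $\iota=(m,\gamma,i)$ range over $m\leq q$, $i\leq n$, and multi-indices $\gamma$ with $|\gamma|\leq k-2$. Let $v_\iota(z)$ list the monomials of degree at most $D_{|\gamma|+1}$, and put
\[
\Psi_\iota=\partial_z^\gamma F_m,\qquad
A_\iota(L)=\pi\{(\Psi_\iota v_\iota v_\iota')^\circ\},\qquad
\hat A_\iota=\hat\pi(\Psi_\iota v_\iota v_\iota').
\]
Let the vector $c$ collect the coefficients of polynomials $g_1(z),\ldots,g_q(z)$ of degree at most $D_0$ and the entries of symmetric matrices $S_\iota$. With $Q_\iota=v_\iota'S_\iota v_\iota$, define
\[
f_c=\sum_mg_m\Lambda_mF_m+\sum_\iota\partial_{z_i}(Q_\iota\Psi_\iota),\qquad
h_c=\sum_mg_m\Lambda_mH_m-\sum_\iota Q_\iota\nabla_i\Psi_\iota,
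\]
where $\nabla_i$ is the gradient in the $i$th row of $L$ with $z$ held fixed. The chain rule gives
\begin{equation}\label{key}
e_l'\{\pi(af_c^\circ)-\pi(h_c^\circ)\}=\sum_\iota\tr\left(S_\iota\frac{\partial A_\iota}{\partial L_{il}}\right).
\end{equation}
The derivatives in \eqref{key} are not observable. However, $A_\iota$ is a polynomial in $L$ and $\Y$ is random, and we will show that this lets us bound them in terms of $A_\iota(\Y)$. We therefore set
\begin{equation}\label{estimator}
\hat c_l=\argmin_c\Big\{\|\hat\pi(h_c)-e_l\|^2+\sum_\iota\|\hat A_\iota S_\iota\|_F^2+p^{-1}\|c\|^2\Big\},
\qquad \hat\beta=\{b(f_{\hat c_1}),\ldots,b(f_{\hat c_q})\}.
\end{equation}
Each minimization is a ridge regression whose dimension does not depend on $p$.

\subsection{Related work}
The closest result is due to \citet{df13}. In a latent factor model with a univariate response, they showed that a bias corrected principal component regression is consistent as $p\to\infty$ with $n$ fixed. We take this asymptotic regime from them. With $q>n$ there is a further obstacle. Principal component regression, partial least squares and ordinary ridge regression all give estimators of rank at most $n$, so that $\|\eta_*\hat\beta-I_q\|_F^2\geq q-n$, and no rescaling repairs this.

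Abundant regressions were studied with $n\to\infty$ by \citet{cfr12,cfr13} and \citet{cf19}. \citet{dp20} derived prediction regions from the inverse regression. The factor regression bounds of \citet{bing20} allow $p\gg n$ but take the number of factors to be at most of order $n/\log n$. Without noise, it is well known that $s+1$ generic measurements identify a given $s$-sparse vector; see \citet{breiding21} for an algebraic treatment. With noise and fixed $n$, no individual $a_j$ is recoverable.

Several of our tools are established. Unbiased polynomial estimators and lower bounds from moment matching priors were used for functional estimation by \citet{lns99} and \citet{cl11}. Using higher moments as instruments is a familiar idea for errors-in-variables models \citep{lewbel97}. Recovering coordinates by differentiating an equation with respect to a generic projection goes back to Kronecker \citep[see][]{gls01}, and \eqref{key} is an approximate version of that device.

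\section{Asymptotic analysis}
All limits are taken as $p\to\infty$ with $(n,q,s,K)$ fixed. We say that $Z_p=O_P(r_p)$ uniformly if $\lim_{M\to\infty}\limsup_p\sup_{\Theta_p}P(|Z_p|>Mr_p)=0$.

\begin{prop}\label{prop.main}
(i) Suppose that $n>s$. If $D$ exceeds a constant depending only on $(n,q,s)$, then the estimator \eqref{estimator} satisfies
\[
\ME(\hat\beta)=O_P(p^{-1/k})\quad\text{uniformly over }\Theta_p.
\]
(ii) Suppose that $n>s$. There is a $\delta>0$ such that
\[
\liminf_{p\to\infty}\ \inf_{\tilde\beta}\ \sup_{\Theta_p}\ P\{\ME(\tilde\beta)\geq\delta p^{-1/k}\}\geq\delta,
\]
where the infimum is over all estimators.

\noindent(iii) If $n\leq s$, then the bound in (ii) holds with $p^{-1/k}$ replaced by $1$.

\noindent Both lower bounds remain true if it is known that $\Delta_*=I_p$ and $\Sigma_{*YY}=I_q$.
\end{prop}

So knowing the two covariance matrices in \eqref{mr} does not improve the rate. Since $\tr(\Sigma_{*E})=O(p^{-1})$, part (i) also shows that the entire mean squared prediction error tends to zero at the rate $p^{-1/k}$.

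The following informal picture explains the exponent. In the hardest case, a group of predictors measures one response, and each member is also slightly sensitive to $s-1$ other responses. Let $M_d$ be the size of the moments of order $d$ of these small coefficients, with $M_0=1$. A polynomial of order $d<k-1$ in them has signal $M_d$ and bias $M_{d+1}$. The decoder has signal $M_{k-1}$, no bias, and noise $p^{-1/2}$. The $k$ relative errors
\[
M_1/M_0,\quad\ldots,\quad M_{k-1}/M_{k-2},\quad p^{-1/2}/M_{k-1}
\]
have product $p^{-1/2}$, so one of them is at most $p^{-1/(2k)}$. They are all equal when the small coefficients have size $p^{-1/(2k)}$. The proof of (i) must also handle many overlapping groups with unknown memberships and different scales.

Proposition \ref{prop.main} concerns the dependence on $p$ only. Its constants are not explicit, and the degree $D$ required by our proof is large. We use \eqref{estimator} to establish what is attainable, and we make no claim about its accuracy at moderate $p$.

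\section{Examples}\label{sec:examples}
\subsection{One response per predictor}
Let $s=1$ and $n\geq2$. Then $k=1$, and the construction can be made explicit. With $L=\Y$, put
\[
f_l(z)=\frac{z_1}{L_{1l}}\left\{\frac{\Lambda_l(L,z)}{\Lambda_l(L,L_l)}\right\}^2,\qquad h_l(z)=\frac{z_1}{L_{1l}}f_l(z).
\]
On $V$ we have $h_l^\circ=a_l^{2q}$ and $af_l^\circ=h_l^\circ e_l$. Also $\pi(a_l^{2q})\geq(Kq)^{-q}$. By Lemma \ref{lem.noise} and \eqref{pe} below, the estimator with columns $b(f_l)/\hat\pi(h_l)$ has model error $O_P(p^{-1})$. Two observations thus give the rate $p^{-1}$ for any number of responses, although we do not know which response any predictor measures.

\subsection{Several responses per predictor}
\begin{prop}\label{prop.k}
Suppose that $n>s\geq2$, and let $r$ be the largest integer with $\binom{n-s+r}{r}\leq q-s$.
\begin{enumerate}
\item[(i)] We have $k\geq1+(s-1)r$, with equality if $n\geq q$ or $s=2$.
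\item[(ii)] If $d=1+(s-1)j$ for an integer $j\geq1$ and $q\leq(n/d)^{j+1}$, then $k\leq d$.
\item[(iii)] For fixed $n$ and $s$, $k$ is of exact order $q^{(s-1)/(n-s)}$ as $q\to\infty$.
\end{enumerate}
\end{prop}
We have $r=0$ if $n\geq q$, and $r\geq1$ otherwise. So for $s\geq2$ the rate $p^{-1}$ requires $n\geq q$, as it does without sparsity. If $n<q\leq(n/s)^2$, then (i) and (ii) give $k=s$. More generally, if $q=\lfloor n^\rho\rfloor$ for a fixed non-integer $\rho>1$, then
\[
k=1+(s-1)\lfloor\rho\rfloor\quad\text{for all large }n.
\]
Table \ref{tab} lists some values for $s=2$. We do not have a closed formula for $k$ that covers every $(n,q,s)$.

\begin{table}[ht!]
\centering
\caption{\label{tab}The integer $k$ in the minimax rate $p^{-1/k}$ when $s=2$.}
\begin{tabular}{r|ccccc}
\hline
$q$ & $n=3$ & $n=4$ & $n=5$ & $n=10$ & $n=50$\\
\hline
20 & 18 & 5 & 3 & 2 & 1\\
60 & 58 & 10 & 6 & 3 & 2\\
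1000 & 998 & 44 & 17 & 5 & 2\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Appendix}\label{app}
\subsection{Proofs for the decoders}
\begin{proof}[Proof of Proposition \ref{prop.decoder}]
Equating coefficients turns \eqref{decoder} into a linear system $G_1(L)f+G_2(L)h=0$ whose matrices are polynomial in $L$. It has a solution with $f\neq0$ if and only if ${\rm rank}(G_1,G_2)-{\rm rank}(G_2)$ is less than the number of columns of $G_1$. Outside a null set, both ranks equal the ranks over the field of rational functions of $L$. This proves the first statement. It also shows that decoders which exist for almost every $L$ can be taken to be polynomial in $L$, by clearing denominators.

We next show that
\begin{equation}\label{kron}
k\leq d\ \text{ if, for a non-null set of $L$, some nonzero form of degree $d$ vanishes on }LV_1.
\end{equation}
By the same rank argument, such a form can be taken to be a polynomial $P(L,z)$ with $P(L,La)=0$ for all $L$ and $a\in V_1$. Differentiating in the $i$th row of $L$ gives $a\,(\partial_{z_i}P)^\circ=-(\nabla_iP)^\circ$ on $V_1$, and $\partial_{z_i}P\neq0$ for some $i$. This proves \eqref{kron}. If $n>s$, taking $P=\prod_{|T|=s}\lambda_T$ shows that $k$ is finite.

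By symmetry, there is a polynomial decoder $(F,H)$ of degree $k$ for $V_m$. Replacing $(L,a)$ by $(L\,{\rm diag}(t),{\rm diag}(t)^{-1}a)$ gives
\[
F(L\,{\rm diag}(t),La)\,a={\rm diag}(t)H(L\,{\rm diag}(t),La),\qquad a\in V_m.
\]
Choose a monomial in $t$ whose coefficient in $F(L\,{\rm diag}(t),z)$ is nonzero. Its coefficients on the two sides give a balanced $F_m$ and the corresponding $H_m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.k}]
Take $L$ outside a null set, and let $(f,h)$ be a decoder of degree $k$. By \eqref{kron}, $f$ does not vanish on $LV_1$. So $f^\circ$ is not identically zero on some $\R^U$ with $1\in U$ and $|U|=s$. For $l\in U\setminus\{1\}$, it follows that
\begin{equation}\label{hl}
h_l\text{ is a nonzero form of degree $k$ that vanishes on }L\{a\in V_1:a_l=0\}.
\end{equation}

(i) Put $T=U\setminus\{l\}$. Use linear coordinates $z=(x,w)$, where $w\in\R^{n-s+1}$ represents $z$ modulo the span of $L_T$. By \eqref{hl}, for each $x$, every part of $h_l$ that is homogeneous in $w$ vanishes at the images of the $q-s$ columns outside $U$. These images are generic points, and the forms in $w$ of any degree $j\leq r$ have dimension $\binom{n-s+j}{j}\leq q-s$. Hence $h_l$ has no terms of degree at most $r$ in $w$. On $\R^U$ the vector $w$ is proportional to $a_l$, so $a_l^{r+1}$ divides $h_l^\circ=a_lf^\circ$ there. This holds for each of the $s-1$ choices of $l$, so $k-1\geq(s-1)r$.

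If $n\geq q$, a left inverse of $L$ gives $k=1$. Now let $s=2$, and let a bar denote the image in $\R^n/{\rm span}(L_1)$. The forms of degree $r+1$ on this space have dimension at least $q-1$. So there are such forms $P_2,\ldots,P_q$ with $P_l(\bar L_{m})=1(l=m)$ for $m\geq2$. Take any nonzero form $f$ of degree $r$ in $\bar z$, and put
\[
h_l=f(\bar L_l)P_l\quad(l\geq2),\qquad h_1=\Big(z_1f-\sum_{l\geq2}L_{1l}h_l\Big)\Big/L_{11}.
\]
This is a decoder of degree $r+1$.

(ii) We look for a form $P$ of degree $d$ in $\bar z\in\R^{n-1}$ whose derivative of order $j+1$ in each direction $\bar L_2,\ldots,\bar L_q$ is identically zero. The ratio of unknowns to linear constraints is
\[
\frac1{q-1}\prod_{i=d-j}^d\frac{n-2+i}{i}\geq\frac{(n/d)^{j+1}}{q-1}>1,
\]
so a nonzero $P$ exists. The polynomial $P^\circ$ is free of $a_1$ and has degree at most $j$ in each other variable. Since $d>(s-1)j$, each of its monomials involves at least $s$ of $a_2,\ldots,a_q$. It therefore vanishes on $V_1$, and \eqref{kron} applies.

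(iii) A form of degree $d$ in $\bar z$ has $\binom{n-2+d}{d}$ coefficients. Vanishing on $LV_1$ imposes at most $\binom{q-1}{s-1}\binom{s-2+d}{d}$ constraints. With \eqref{kron}, this gives $k=O(q^{(s-1)/(n-s)})$.

For the reverse bound, let $u=\lfloor\log_2\{(q-2)/(s-1)\}\rfloor$ and $j=\lfloor u(s-1)/(n-s)\rfloor$. By binary expansion, the grid $\{0,\ldots,2^j-1\}^{n-s}$ is a sum of $j(n-s)$ two-point sets. It is therefore a sum of $s-1$ sets $G_2,\ldots,G_s$, each with at most $2^u$ points. Consider a matrix with $q-1$ columns in $\R^s\times\R^{n-s}$, whose first column is $(e_1,0)$ and whose other columns include $(e_i,v)$ for all $i\geq 2$ and $v\in G_i$. Its image of the corresponding set $V_1$ contains $(x,\sum_{i\geq2}x_iv_i)$ for all $x\in\R^s$ and $v_i\in G_i$.

At $x=(1,\ldots,1)'$ the second components fill the grid, on which no nonzero polynomial of degree less than $2^j$ vanishes. This is a full rank condition, so it persists for nearby $x$. Hence no nonzero form of degree less than $2^j$ vanishes on the image. This is again a full rank condition, so it holds for almost every matrix with $q-1$ columns. By \eqref{hl}, $k\geq2^j$, which has the stated order.
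\end{proof}

\subsection{Proof of the upper bound}
Computing $E\|Y-\beta'X\|^2$ from each regression in \eqref{model} gives, for every $\beta$,
\begin{equation}\label{pe}
\ME(\beta)+\tr(\Sigma_{*E})=\|\Sigma_{*YY}^{1/2}(\eta_*\beta-I_q)\|_F^2+\tr(\beta'\Delta_*\beta).
\end{equation}
By \eqref{mr}, $\tr(\Sigma_{*E})\leq K^2q^2/p$ on $\Theta_p$. In this subsection $n>s$, $\epsilon=p^{-1/2}$, and all $O_P$ terms are uniform over $\Theta_p$. The norm of a polynomial is the Euclidean norm of its coefficients.

\begin{lemma}\label{lem.noise}
With $L=\Y$, simultaneously for all polynomials $g(z)$ up to a fixed degree,
\[
|\hat\pi(g)-\pi(g^\circ)|+\|\eta_*b(g)-\pi(ag^\circ)\|+\|b(g)\|\leq O_P(\epsilon)\|g\|.
\]
\end{lemma}
\begin{proof}
By linearity we may take $g$ to be a monomial. Condition on $\Y$, which is $O_P(1)$. Then $\X_j\sim N_n(\Y a_j,I_n)$, and the covariance matrix of the entries of $\X$ has eigenvalues at most $K$. For bounded weights $w_j$, the Gaussian Poincar\'e inequality gives
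\[
{\rm var}\Big\{p^{-1}\sum_jw_j\tilde g(\X_j)\,\Big|\,\Y\Big\}\leq Kp^{-2}\sum_jw_j^2E\{\|\nabla\tilde g(\X_j)\|^2\,|\,\Y\}=O_P(p^{-1}).
\]
This bounds the first two terms. Also $E\{\|b(g)\|^2\,|\,\Y\}=O_P(p^{-1})$.
\end{proof}

\begin{lemma}\label{lem.deriv}
Let $A(L)$ be a nonrandom symmetric matrix of polynomials, of fixed size and bounded degree, and let $\dot A=\partial A/\partial L_{il}$. Simultaneously for all symmetric $S$,
\[
|\tr\{S\dot A(\Y)\}|\leq O_P(1)\{\|A(\Y)S\|_F+\epsilon\|S\|_F\},
\]
where the $O_P(1)$ term is also uniform in the coefficients of $A$.
\end{lemma}
\begin{proof}
Let $\sigma_1^2\geq\sigma_2^2\geq\cdots$ be the eigenvalues of $A^2+\epsilon^2I$. Their $j$th elementary symmetric function $E_j$ is a polynomial in $L$ of bounded degree, and it is within a constant factor of $\sigma_1^2\cdots\sigma_j^2$. We use the inequality of \citet{cw01}: for a nonzero polynomial $G$ of degree at most $d$ and a nondegenerate Normal vector $Z$,
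\[
P\{|G(Z)|\leq x\|G(Z)\|_{L^2}\}\leq C_dx^{1/d}.
\]
With Markov's inequality, this shows that $E_j(\Y)/\|E_j(\Y)\|_{L^2}$ and its reciprocal are $O_P(1)$. Define nonrandom $t_j>0$ by $t_j^2=\|E_j(\Y)\|_{L^2}/\|E_{j-1}(\Y)\|_{L^2}$. Then $\sigma_j(\Y)/t_j$ and its reciprocal are $O_P(1)$.

For $t>0$, put $R_t=t(A+\sqrt{-1}\,tI)^{-1}$. The real and imaginary parts of its entries are rational functions of bounded degree with values in $[-1,1]$. As functions of $L_{il}$ alone, they have boundedly many monotone pieces and so have bounded total variation. The conditional density of $\Y_{il}$ given the other entries of $\Y$ is bounded. Hence $E\|\dot R_t(\Y)\|_F$ is bounded, uniformly in $t$ and $A$.

Now $\dot A=-t^{-1}(A+\sqrt{-1}\,tI)\dot R_t(A+\sqrt{-1}\,tI)$. Work in an orthonormal eigenbasis of $A(\Y)$, ordered as the $\sigma_j$ are. For $j\leq j'$, taking $t=t_j$ gives
\[
|\dot A_{jj'}|\leq t_j^{-1}(\sigma_j+t_j)^2\|\dot R_{t_j}\|_F=O_P(1)\sigma_j.
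\]
The result follows from the Cauchy--Schwarz inequality and $\sum_{j,j'}\sigma_j^2S_{jj'}^2=\|AS\|_F^2+\epsilon^2\|S\|_F^2$.
\end{proof}

The next lemma is algebraic. Let $\I\subset\R[a]$ be the ideal of polynomials that vanish on $V$. It is spanned by the monomials that involve more than $s$ variables. For a polynomial $\Psi(L,z)$, write $\Psi(L,La)=\sum_\alpha\zeta_\alpha(L)a^\alpha$. The \emph{monomials of $\Psi$} are the $a^\alpha$ with $\zeta_\alpha\not\equiv0$. For a monomial ideal $\J$, we write $\Psi\in\J$ if all monomials of $\Psi$ are in $\J$, and we interpret $a_l\Psi\in\J$ similarly.

If $\Psi$ is balanced with vector of column degrees $w$, then $\zeta_\alpha$ has column degrees $w+\alpha$. In that case the nonzero $\zeta_\alpha$ are linearly independent.

\begin{lemma}\label{lem.alg}
Let $\J\supset\I$ be a monomial ideal, and let $\Psi\notin\J$. There are a balanced polynomial $\Gamma(L,z)$ and a set $T$ with $|T|\leq s$ such that $\Gamma\Psi\notin\J$ and $a_l\Gamma\Psi\in\J$ for all $l\notin T$.
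\end{lemma}
\begin{proof}
Let $\J_T$ consist of the polynomials that fall in $\J$ after multiplication by some power of $\prod_{m\in T}a_m$. This ideal is generated by monomials in the variables outside $T$. Also $\J_\emptyset=\J$, and $\J_T=\R[a]$ if $|T|>s$. Choose $T$ maximal subject to $\Psi\notin\J_T$. For each $l\notin T$, we then have $a_l^j\Psi\in\J_T$ for large $j$.

If $\lambda$ is a minor of order $|T|+1$ of $(L_T,z)$, then $\lambda$ is balanced and $\lambda^\circ$ is a linear combination of $\{a_l:l\notin T\}$. So every long enough product of these minors multiplies $\Psi$ into $\J_T$. Hence there is a product $\Gamma_1$ of them, possibly empty, such that $\Gamma_1\Psi\notin\J_T$ but $\lambda\Gamma_1\Psi\in\J_T$ for every such minor $\lambda$.

Write $(\Gamma_1\Psi)^\circ=\sum_\alpha\zeta_\alpha a^\alpha$, and consider any $a^\nu\notin\J_T$. Necessarily $|T\cup\supp(\nu)|\leq s$. The coefficient of $a^\nu$ in $(\lambda\Gamma_1\Psi)^\circ$ is
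\[
\lambda\Big(L,\sum_{l\in\supp(\nu)\setminus T}\zeta_{\nu-e_l}(L)L_l\Big)=0.
\]
For almost every $L$, any $s$ columns are linearly independent. For such $L$, the vanishing of all the minors puts the sum in the span of $L_T$, which forces each $\zeta_{\nu-e_l}(L)$ in it to be zero. Thus $a_l\Gamma_1\Psi\in\J_T$ for all $l\notin T$.

Each monomial of $\Lambda_m$ is in $\I$ or is divisible by $a_m$. So $\Gamma=\Gamma_1\prod_{m\in T}\Lambda_m^j$ satisfies $a_l\Gamma\Psi\in\J$ for all $l\notin T$ when $j$ is large. Modulo $\J_T$, the polynomial $(\Gamma\Psi)^\circ$ equals $(\Gamma_1\Psi)^\circ$ times the restriction of $\prod_{m\in T}(\Lambda_m^\circ)^j$ to $\R^T$. For almost every $L$ this restriction is a nonzero polynomial, because each linear factor of $\Lambda_m^\circ$ involves $a_m$. Multiplication by it is injective on $\R[a]/\J_T$, since the generators of $\J_T$ do not involve the variables in $T$. Therefore $\Gamma\Psi\notin\J_T$, and so $\Gamma\Psi\notin\J$.
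\end{proof}

Define
\[
|c|_L^2=\sum_\iota\|A_\iota(L)S_\iota\|_F^2+\epsilon^2\|c\|^2,\qquad
N(L)=\min_{\|y\|=1}\ \max_{|c|_L\leq1}|y'\pi(af_c^\circ)|.
\]

\begin{lemma}\label{lem.N}
If $D$ exceeds a constant depending only on $(n,q,s)$, then $1/N(\Y)=O_P(\epsilon^{1/k})$.
\end{lemma}
\begin{proof}
Suppose not. Then, along a subsequence of $p$, there are parameters in $\Theta_p$ and numbers $N_p\geq1$ such that $\epsilon N_p^k\to0$ and $P\{N(\Y)\leq N_p\}$ is bounded away from zero. Put $\tau_d=\epsilon N_p^{d+1}$, so that $\tau_{k-1}\to0$. We will pass to further subsequences finitely many times.

\medskip\noindent\emph{Step 1: selecting designs.}
We may assume that $\pi$, viewed as a probability measure, converges weakly. The second moment matrix of the limit is nonsingular, so its support, which lies in $V$, contains a basis of $\R^q$. For some $\delta>0$, every unit vector has absolute inner product at least $\delta$ with a member of this basis. Hence we may assume that, for one member $a^*$, the closed sets
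\[
\mathcal E_p=\{L:\text{ for some $y$ with $\|y\|=1$ and $|y'a^*|\geq\delta$, }\ |y'\pi(af_c^\circ)|\leq N_p|c|_L\text{ for all }c\}
\]
have probabilities bounded away from zero.

The density of $\Y$ is at most a constant multiple of one fixed Normal density. So, along any subsequence, $\limsup_p\mathcal E_p$ is not a null set. We can therefore \emph{select} a matrix $L$ outside any given null set, and pass to a subsequence along which this fixed $L$ is in every $\mathcal E_p$. We always require that any $s$ columns of $L$ be independent, and that $\lambda_T^\circ(a^*)\neq0$ whenever $T\not\supset\supp(a^*)$. For a selected $L$, we write $\ell(a)=y'a$, where $y=y_p$ is given by the definition of $\mathcal E_p$. Thus
\begin{equation}\label{bad}
|\pi(\ell f_c^\circ)|\leq N_p|c|_L\quad\text{for all }c.
\end{equation}

Below, $u$ denotes a bound on degrees that may increase from line to line. It depends only on $(n,q,s)$, and in particular not on $D$. We take $D$ to be at least twice its final value. A \emph{weight} is a sequence of polynomials $\phi=\phi_p(a)$ of degree at most $u$, with bounded coefficients and $\liminf_p|\phi_p(a^*)|>0$. For example, $\ell$ is a weight, and so is a product of weights. A monomial ideal $\J$ is \emph{$d$-small} if there is a weight $\phi$ such that
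\[
\pi(\phi r)=O(\tau_d)\quad\text{for all $r\in\J$ of degree at most }D_d-u.
\]
By linearity, this extends to sequences $r=r_p$ with bounded coefficients.

Choose $m$ with $a_m^*\neq0$. Put $\Psi_0=F_m$ and $\Psi_d=\partial_{z_{i_d}}\Psi_{d-1}$, choosing the indices so that $\Psi_{k-1}$ is a nonzero polynomial in $L$ alone. Each $\Psi_d$ is balanced. Let $\J^{(d)}$ be generated by $\I$ and the monomials of $\Psi_d$. We will show by induction that $\J^{(d)}$ is $d$-small for $d=0,\ldots,k-1$.

\medskip\noindent\emph{Step 2: every weight has a multiple that is a function of $La$.}
Given a weight $\phi$ and a selected $L$, we construct polynomials $\theta(z)$ and $\chi(a)$, with bounded coefficients and degrees at most $u$, such that
\begin{equation}\label{norm}
\theta^\circ\text{ is a weight}\quad\text{and}\quad\theta^\circ=\phi\chi\text{ on }V.
\end{equation}
Let $L_T^+z$ be the $a\in\R^T$ that minimizes $\|z-La\|$. For $|T|=s$, put $\theta_T(z)=\phi(L_T^+z)$ if $T\supset\supp(a^*)$, and $\theta_T=\lambda_T$ otherwise. Let $\theta=\prod_T\theta_T$. Each $\theta_T^\circ$ is a weight. In the first case $\theta_T^\circ-\phi$ vanishes on $\R^T$, and in the second case $\theta_T^\circ$ does. The product of these vanishing polynomials is zero on $V$, and expanding it gives \eqref{norm}.

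\medskip\noindent\emph{Step 3: one derivative costs one factor of $N_p$.}
Suppose that $d=0$, or that $\J^{(d-1)}$ is $(d-1)$-small. We claim that for every selected $L$ there is a weight $\psi$ such that
\begin{equation}\label{step3}
\pi\{\psi\,(g\Psi_d)^\circ\}=O(\tau_d)\quad\text{for all $g(z)$ of degree at most }D_d-u.
\end{equation}
If $d=0$, let $c$ have $g_m=g$ and all other components zero. Then $|c|_L=O(\epsilon)$, and \eqref{bad} gives \eqref{step3} with $\psi=\ell\Lambda_m^\circ$.

If $d\geq1$, let $\phi$ be the weight for $\J^{(d-1)}$ and take $\theta$ from \eqref{norm}. Choose $\iota$ with $\Psi_\iota=\Psi_{d-1}$ and $i=i_d$, so that $v_\iota$ lists the monomials of degree at most $D_d$. Write $g\theta=x'v_\iota$ and $\theta=w'v_\iota$. Let $c$ have $S_\iota=(xw'+wx')/2$ and all other components zero.

By \eqref{norm}, every entry of $A_\iota x$ and $A_\iota w$ has the form $\pi(\phi r)$. Here $r\in\J^{(d-1)}$ has bounded coefficients and degree at most $2D_d+u\leq D_{d-1}-u$. Hence $|c|_L=O(\tau_{d-1})$, and \eqref{bad} gives
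\[
\pi\{\ell\,(g\theta^2\Psi_d)^\circ\}+\pi[\ell\,\{\Psi_{d-1}\partial_{z_i}(g\theta^2)\}^\circ]=O(\tau_d).
\]
Since $\theta$ divides $\partial_{z_i}(g\theta^2)$, the second term also has the form $\pi(\phi r)$, and it is $O(\tau_{d-1})$. This proves \eqref{step3} with $\psi=\ell(\theta^\circ)^2$.

\medskip\noindent\emph{Step 4: passing from \eqref{step3} to the ideal $\J^{(d)}$ costs no further factor.}
The ideal $\I$ is $d$-small because $\pi$ is supported on $V$. Suppose that a monomial ideal $\J\supset\I$ is $d$-small with weight $\phi$, and that $\Psi_d\notin\J$. Apply Lemma \ref{lem.alg} to obtain $\Gamma$ and $T$, and put $\Phi=\Gamma\Psi_d$. We show that adjoining the monomials of $\Phi$ to $\J$ gives a $d$-small ideal.

Select $L$, and take $\psi$ from \eqref{step3} and $\theta$ from \eqref{norm}. For a polynomial $r(a)$ of degree at most $D_d-u$, put $g(z)=r(L_T^+z)$. Then $r-g^\circ$ vanishes on $\R^T$, so $(r-g^\circ)\Phi^\circ\in\J$. Therefore
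\begin{equation}\label{step4}
\pi(\psi\theta^\circ\,r\,\Phi^\circ)
=\pi\{\psi\,(\theta g\Gamma\Psi_d)^\circ\}+\pi\{\phi\,\chi\psi(r-g^\circ)\Phi^\circ\}=O(\tau_d).
\end{equation}
Let $M$ be the number of monomials of $\Phi$. Since $\Phi$ is balanced, their coefficients are linearly independent polynomials in $L$. So the vector of these coefficients lies in a given proper subspace of $\R^M$ only for a null set of $L$. We can thus select $L^{(1)},\ldots,L^{(M)}$ successively so that the polynomials $\Phi(L^{(j)},L^{(j)}a)$ span all monomials of $\Phi$. Multiply $\phi$ by the $M$ corresponding weights $\psi\theta^\circ$. By \eqref{step4} and the smallness of $\J$, this product is a weight for the enlarged ideal, after an increase of $u$.

The enlarged ideal strictly contains $\J$. By Hilbert's basis theorem, finitely many repetitions give a $d$-small ideal that contains $\J^{(d)}$. The chain of ideals and the polynomials $\Gamma$ can be chosen from $\Psi_d$ alone. So the number of repetitions and the increases of $u$ depend only on $(n,q,s)$. This completes the induction.

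\medskip\noindent\emph{Step 5: contradiction.}
Since $\J^{(k-1)}=\R[a]$, there is a weight $\phi$ with $\pi(\phi^2)=O(\tau_{k-1})\to0$. But $|\phi_p|$ is eventually bounded away from zero on a fixed open neighborhood of $a^*$. The $\pi$-measure of that neighborhood has a positive lower limit, because $a^*$ is in the support of the weak limit. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.main}(i)]
Fix $l$. Let $\hat G(c)$ be the square root of the objective in \eqref{estimator}, and put
\[
G(c)=\|\pi(af_c^\circ)-e_l\|+|c|_{\Y}.
\]
At $L=\Y$, the coefficients of $f_c$ and $h_c$ are at most $O_P(1)\|c\|$. Lemma \ref{lem.noise} gives $\|\hat A_\iota-A_\iota(\Y)\|_F=O_P(\epsilon)$. Lemmas \ref{lem.noise} and \ref{lem.deriv}, with \eqref{key}, give $\|\hat\pi(h_c)-\pi(af_c^\circ)\|\leq O_P(1)|c|_{\Y}$. Hence, simultaneously for all $c$, each of $G(c)$ and $\hat G(c)$ is at most $O_P(1)$ times the other. In particular, $G(\hat c_l)\leq O_P(1)\min_cG(c)$.

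The compact convex set $\{\pi(af_c^\circ):|c|_{\Y}\leq1\}$ has support function at least $N(\Y)$ on the unit sphere, so it contains $N(\Y)e_l$. Thus $\min_cG(c)\leq1/N(\Y)$. By Lemmas \ref{lem.noise} and \ref{lem.N},
\[
\|\eta_*b(f_{\hat c_l})-e_l\|+\|b(f_{\hat c_l})\|\leq O_P(1)G(\hat c_l)=O_P(p^{-1/(2k)}).
\]
Substituting this into \eqref{pe} completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}
Take $\Delta_*=I_p$ and $\Sigma_{*YY}=I_q$. Partition the predictors into blocks $B_1,\ldots,B_q$, each of size at least $\lfloor p/q\rfloor$. The \emph{baseline} parameter has $a_j=e_l$ for $j\in B_l$. Since $K>1$, uniformly small perturbations of its columns within $V$ belong to $\Theta_p$ for large $p$.

\begin{proof}[Proof of Proposition \ref{prop.main}(ii)]
Suppose that the claim fails. Then, along a subsequence, there are estimators $\tilde\beta$ and numbers $t=t_p>0$ such that $pt^{2k}\to0$ and $\ME(\tilde\beta)=o_P(t^2)$ uniformly.

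First let $k=1$. Multiply the baseline by $x\in\{1,1+t\}$. The Kullback--Leibler divergence between the two laws of the data is $npt^2/2\to0$. The quantity $\sum_{j\in B_1}(\beta_*)_{j1}=x|B_1|/(1+x^2|B_1|)$ differs by $t\{1+o(1)\}$ between them. Since $\ME(\tilde\beta)\geq\|\eta_*(\tilde\beta-\beta_*)\|_F^2$, the statistic $\sum_{j\in B_1}\tilde\beta_{j1}$ estimates it with error $o_P(t)$ under both laws. This is impossible.

Now let $k\geq2$. By enlarging $t$, we may also assume that $pt^2\to\infty$. Let $b$ be the first column of $\tilde\beta$. By \eqref{pe},
\begin{equation}\label{good}
\|\eta_*b-e_1\|+\|b\|=o_P(t).
\end{equation}

\medskip\noindent\emph{Step 1: priors.}
Choose a finite $\mathcal W\subset V_1$ such that every polynomial of degree less than $k$ that vanishes on $\mathcal W$ vanishes on $V_1$. Draw a probability vector $\omega$ on $\mathcal W$ uniformly from the simplex. For $j\in B_1$, draw $w_j$ independently from $\omega$ and put $a_j=e_1+tw_j$. Keep the other columns at the baseline.

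By \eqref{good}, the conditional mean of $\min\{1,t^{-1}(\|\eta_*b-e_1\|+\|b\|)\}$ given $(\omega,\Y)$ tends to zero in $L^1$. Along a subsequence, it tends to zero almost everywhere. Fix a value $L$ of $\Y$ that has no decoder of degree less than $k$, and at which this convergence holds for almost every $\omega$. Constants may now depend on $L$. Put
\[
\mathcal N=\Big\{\nu\in\R^{\mathcal W}:\sum_w\nu(w)g(Lw)=0\text{ for all $g$ of degree at most }k-1\Big\}.
\]
The entries of each $\nu\in\mathcal N$ sum to zero. Choose a basis $\nu_1,\ldots,\nu_M$ of $\mathcal N$ consisting of short vectors. We can then choose $\omega_0$ so that $\omega_0$ and all $\omega_i=\omega_0+\nu_i$ are probability vectors at which the convergence holds. Let $P_i$ be the law given $\omega=\omega_i$ and $\Y=L$. Then \eqref{good} holds under each of $P_0,\ldots,P_M$.

\medskip\noindent\emph{Step 2: the priors cannot be distinguished.}
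For $j\in B_1$, put $Z_j=\X_j-L_1$. Let $\kappa_w(z)=\exp(tz'Lw-t^2\|Lw\|^2/2)$. Under $P_i$, the density of $Z_j$ relative to $N_n(0,I_n)$ and the conditional mean of $w_j$ given $Z_j=z$ are
\[
\rho_i(z)=\sum_w\omega_i(w)\kappa_w(z),\qquad m_i(z)=\rho_i(z)^{-1}\sum_w\omega_i(w)\,w\,\kappa_w(z).
\]
Write $O_*(t^d)$ for a function bounded by $Ct^d\exp(C\|z\|)$, where $C$ is a constant. By Taylor's theorem, for each fixed $d$ and $z$, $\kappa_w(z)$ is a polynomial in $Lw$ of degree less than $d$, plus a remainder that is $O_*(t^d)$. Hence $\rho_i-\rho_0=O_*(t^k)$. Also $1/\rho_0=O_*(1)$.

The chi-squared divergence for one $Z_j$ is therefore $O(t^{2k})=o(p^{-1})$. So the total variation distance between the laws of the data under $P_i$ and $P_0$ tends to zero.

\medskip\noindent\emph{Step 3: constraints on $b$.}
Under $P_i$, the $w_j$ are conditionally independent given the data. So $\sum_{j\in B_1}b_j\{w_j-m_i(Z_j)\}$ has conditional second moment $O(\|b\|^2)$, and it is $o_P(1)$. By \eqref{good},
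\[
\sum_{j\in B_1}b_j\{e_1+t\,m_i(Z_j)\}+\sum_{l\geq2}\sum_{j\in B_l}b_je_l-e_1=o_P(t)
\]
under $P_i$. The left side is a function of the data, so by Step 2 this also holds under $P_0$, for every $i$. Taking the first coordinate for $i=0$, and taking differences for $i\geq1$, we obtain under $P_0$
\begin{equation}\label{constraints}
\sum_{j\in B_1}b_j\{1+t\,e_1'm_0(Z_j)\}=1+o_P(1),\qquad
\sum_{j\in B_1}b_j(m_i-m_0)(Z_j)=o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: the constraints are incompatible.}
Map $y_1,\ldots,y_M\in\R^q$ to the linear functional
\[
g\mapsto\sum_{i}\sum_w\nu_i(w)(y_i'w)g(Lw)
\]
on the polynomials of degree at most $k-2$. We claim that every linear functional arises in this way. Otherwise, there is a nonzero $g$ such that each coordinate of $w\mapsto w\,g(Lw)$ is orthogonal to $\mathcal N$. Then $w\,g(Lw)=h(Lw)$ on $\mathcal W$ for some $h$ of degree at most $k-1$. This identity extends to $V_1$ by the choice of $\mathcal W$. Since $V_1$ is a cone, taking homogeneous parts gives a decoder of degree less than $k$, contrary to the choice of $L$.

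Hence there are $y_i$, bounded as $p\to\infty$, for which the functional equals
\[
g\mapsto\sum_w\omega_0(w)(1+t\,e_1'w)g(Lw).
\]
Now
\[
m_i-m_0=\rho_0^{-1}\sum_w\nu_i(w)\,w\,\kappa_w+m_i(\rho_0-\rho_i)/\rho_0,
\]
and the last term is $O_*(t^k)$. Expanding $\kappa_w$ through degree $k-2$ gives
\[
\sum_iy_i'(m_i-m_0)(z)=1+t\,e_1'm_0(z)+O_*(t^{k-1}).
\]
Set $z=Z_j$, multiply by $b_j$, and sum over $B_1$. By the Cauchy--Schwarz inequality, the remainder contributes $\|b\|\,O_P(p^{1/2}t^{k-1})=o_P(p^{1/2}t^k)=o_P(1)$. With \eqref{constraints}, this gives $1=o_P(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.main}(iii)]
Put $T_1=\{1\}\cup\{3,\ldots,n+1\}$ and $T_2=\{2\}\cup\{3,\ldots,n+1\}$. Both have $n\leq s$ elements, and $n+1\leq q$. Draw $x_1$ and $x_2$ independently and uniformly from a small ball about $(1,0,\ldots,0)'\in\R^n$. Under the first hypothesis, all columns of $\eta_*$ in $B_1$ equal $x_1$ placed on $T_1$, and all columns in $B_2$ equal $x_2$ placed on $T_2$. Under the second hypothesis, $T_1$ and $T_2$ are interchanged. The other blocks are at the baseline.

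Let $W$ be the $q$ by $q$ matrix whose $l$th column is the common column of block $B_l$. Let $\Pi$ be the permutation matrix that interchanges the first two coordinates. If the ball is small enough, then the parameter is in $\Theta_p$ for large $p$. Moreover, $W^{-1}$ is then within Frobenius distance $1/2$ of $I_q$ under the first hypothesis, and of $\Pi$ under the second.

Suppose that the claim fails. By \eqref{pe}, there are estimators with $\eta_*\tilde\beta\to I_q$ in probability, uniformly along a subsequence. We have $\eta_*\tilde\beta=W\tilde C$, where the $l$th row of $\tilde C$ is the sum of the rows of $\tilde\beta$ in $B_l$. Thus $\tilde C-W^{-1}\to0$ in probability. Since $\|I_q-\Pi\|_F=2$, this gives a test between the hypotheses with both error probabilities tending to zero.

Given $\Y$, the law of $\X$ depends on the parameter only through the means of the first two blocks. These are $(\Y_{T_1}x_1,\Y_{T_2}x_2)$ under the first hypothesis and $(\Y_{T_2}x_1,\Y_{T_1}x_2)$ under the second. Their laws are within total variation distance $1/2$ when $\Y_{T_1}$ and $\Y_{T_2}$ are both close enough to $I_n$. That event has a positive probability that does not depend on $p$, so no such test exists.
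\end{proof}

\end{document}
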